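# Bounded Tracking for Thrust-Actuated Aerial Manipulators Under Arbitrary Switching and Impacts of Bounded Average

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dynamics of an aerial manipulator change whenever it grasps or releases an object. A recent theorem gives uniformly ultimately bounded tracking for such switched dynamics with unknown inertial couplings. It treats the force on the vehicle as a free vector, neglects impacts, and uses measurements of the accelerations and of the active regime. We obtain uniformly ultimately bounded tracking without these four requirements. The only control force on the vehicle is a nonnegative thrust along its body axis, the switching signal is arbitrary and unknown, and the velocity jumps need only have a bounded average. The attitude and joint errors remain inside prescribed envelopes. We assume unknown uniform bounds on the dynamics, exact position and velocity measurements, no actuator limits other than the sign of the thrust, and Coriolis forces bounded by the squared attitude and joint rates. The last property holds for free-flying mechanisms with revolute joints. Neither it nor the condition on the jumps can be dropped. If the force is a free vector, the extra Coriolis property is unnecessary and every coordinate stays in its envelope. The results are theoretical.

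**Index Terms**—Aerial manipulator, Arbitrary switching, Impacts, Prescribed performance, Underactuation.

## I. Introduction

Pick-and-place tasks take an aerial manipulator through regimes with different masses and inertial couplings. The couplings between the vehicle and the arm are hard to model, which motivates controllers that do not know them [1], [2].

Two further effects complicate these tasks. A grasp is a collision, so the velocity can jump when the regime changes. Also, a quadrotor pushes only along its body axis. It must rotate to redirect its thrust, and this rotation disturbs its position through the unknown couplings.

### A. Related Works and Motivation

The closest work is that of Yadav et al. [1]. Their Theorem 1 states that a switched adaptive controller makes the tracking error uniformly ultimately bounded (UUB) when the switching signal has an average dwell time (ADT) [3] above a threshold set by the design gains. Their controller measures the accelerations and the active regime, and state jumps are neglected. Their model records the thrust constraint. However, their control law assigns an arbitrary force vector to the vehicle, and the proof takes that vector to be applied exactly.

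Funnel and prescribed performance control [4]–[6] keep the error of an unknown plant inside a chosen envelope. Extensions cover asymptotic tracking [7], [8], arbitrarily fast switching in parametric strict-feedback systems [9], and position-only feedback for fully actuated mechanisms [10], [11]. Removing a dwell time from a fully actuated, impact-free model is therefore within reach of known methods. The usual designs, however, place a barrier on a velocity-dependent error, and an impact of unknown size can throw the state across it. Discontinuous references are treated in [12]. Kechagias and Rovithakis have extended that line to impulses separated by a minimum time (we cite their work from memory).

The thrust constraint is treated rigorously in [13]–[15] for a single rigid body without switching, and in [16] for a vehicle with an arm whose model is known. We are not aware of a result that combines this constraint with unknown, arbitrarily switching inertial couplings, even without impacts.

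### B. Contributions of This Study

We address the control problem of [1] with a different controller, which uses neither accelerations, nor the regime, nor any bound on the model.

- For the plant class and free force input of [1], we keep every error in a prescribed envelope under arbitrary switching and any locally bounded cumulative velocity jumps (Theorem 1). Without jumps, the errors can be driven to zero with a bounded input.
- With only a nonnegative body-axis thrust, we prove UUB tracking under arbitrary switching and jumps of bounded average (Theorem 2, the main result). The one additional plant assumption is Property 3, which reflects Galilean invariance.
- We show that Property 3 and the bound on the jumps cannot be dropped from Theorem 2, and that its ultimate bound must depend on the plant (Proposition 1).

Several tools are borrowed: the error transformation [4], [5], the inner-outer loop architecture [13], [14], saturated outer feedback [17], superlinear damping that forgets the initial state [18], and max-type Lyapunov functions [19]. The new step is to couple the thrust, the attitude envelope and the sampling rate through one adaptive gain. When this gain is large, thrust and torques together are close to a gradient feedback, which is dissipative for every positive definite inertia matrix.

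## II. System Dynamics and Problem Formulation

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_6$ and $\|\cdot\|_\infty$ for the 6-norm and maximum norm, and $x^{[j]}$ for the componentwise $j$-th power. The function $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$ also acts componentwise.

### A. Switched Aerial Manipulator Dynamics

Let $p\in\mathbb R^3$ be the vehicle position, $q=(\phi,\theta,\psi)$ its roll, pitch and yaw, and $\alpha\in\mathbb R^n$ the joint angles. Put $\eta=(q,\alpha)$, $\chi=(p,\eta)$ and $N=6+n$. The model of [1] is

$$M_\sigma(\chi)\ddot\chi+C_\sigma(\chi,\dot\chi)\dot\chi+g_\sigma(\chi)+d_\sigma(t)=\tau,\qquad \tau=(\tau_p,\tau_\eta). \tag{1}$$

The terms are continuous in the state and measurable in time. With $R_B^W=R_z(\psi)R_y(\theta)R_x(\phi)$, the thrust constraint is

$$\tau_p=u_1b(q),\qquad u_1\ge0,\qquad b(q)=R_z(\psi)\begin{bmatrix}\sin\theta\cos\phi\\-\sin\phi\\\cos\theta\cos\phi\end{bmatrix}. \tag{2}$$

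The vector $b$ is the third column of $R_B^W$. Each column is $\sqrt3$-Lipschitz in $q$.

The positive constants below are unknown and common to all regimes.

**Property 1.** $M_\sigma$ is symmetric and $\underline mI\le M_\sigma(\chi)\le\overline mI$.

**Property 2.** $\|C_\sigma(\chi,\dot\chi)\|\le\bar c\|\dot\chi\|$, $\|g_\sigma\|\le\bar g$ and $\|d_\sigma\|\le\bar d$.

These are the properties used in [1]. Under the constraint (2) we need one more.

**Property 3.** $\|C_\sigma(\chi,\dot\chi)\dot\chi\|\le\bar c\|\dot\eta\|^2$.

**Remark 1 (Origin of Property 3).** A material point of the mechanism has position $p+f(\eta)$ and acceleration $\ddot p+Df\,\ddot\eta+D^2f[\dot\eta,\dot\eta]$. Hence $\dot p$ does not enter the inertial forces (cf. [16]). For revolute joints the derivatives of $f$ are bounded, which gives Property 3.

### B. Switching Signal and Impacts

The switching signal $\sigma$ is any measurable map from $[0,\infty)$ to a finite or countable set. To include impacts, we replace (1) by

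$$\dot\chi(t)=\dot\chi(0)+\int_0^tM_\sigma^{-1}\big(\tau-C_\sigma\dot\chi-g_\sigma-d_\sigma\big)\,dt'+W(t), \tag{3}$$

with $\chi(t)=\chi(0)+\int_0^t\dot\chi\,dt'$. The cumulative velocity jump $W$ is Borel measurable and locally bounded, and $W(0)=0$. The setting of [1] is $W\equiv0$.

**Definition 1 (Bounded average).** The impacts have bounded average if, for some $W_0,W_1\ge0$,

$$\|W(T_2)-W(T_1)\|\le W_0+W_1(T_2-T_1)\qquad\forall\,T_2\ge T_1\ge0. \tag{4}$$

**Remark 2 (Relation to ADT).** A signal has ADT $\vartheta>0$ if it switches at most $N_0+(T_2-T_1)/\vartheta$ times in each interval $[T_1,T_2)$. Uniformly bounded jumps at the switching instants then satisfy (4), however small $\vartheta$ is. Condition (4), which is modeled on the ADT inequality, also admits accumulating impacts and short, intense contact forces. It places no restriction on $\sigma$.

### C. Control Problem

Let $e=\chi-\chi_d$. All externally given references are $C^1$ with bounded, Lipschitz first derivatives. Under (2), only $p_d,\psi_d,\alpha_d$ are given, and the controller generates $\phi_d,\theta_d$.

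A signal is called UUB if it is bounded and eventually satisfies a bound independent of the initial data. The transient bound and the settling time must be uniform over compact sets of admissible initial data. All bounds must be uniform over $\sigma$ and over the signals $W$ satisfying (4) with given $W_0,W_1$.

*Control Problem:* Using only $\chi$, $\dot\chi$ and the references, make $e$, $\dot e$ and $\tau$ UUB, without knowing $\sigma$, $W$, $W_0$, $W_1$ or the constants in Properties 1–3.

## III. Proposed Control Design

### A. Envelope Control of the Directly Actuated Coordinates

Choose gains $\Lambda_i>0$ and Lipschitz functions $\rho_i,h$ such that, for some $L\ge1$,

$$L^{-1}\le\rho_i\le L,\qquad 0<h\le1,\qquad |\dot\rho_i|\le L,\qquad|\dot h|\le L. \tag{5}$$

The envelope of coordinate $i$ is $\rho_ih^2$. Its control law is

$$\varepsilon_i=\tan\frac{\pi e_i}{2\rho_ih^2},\qquad s_i=\frac{\dot e_i}{h}+\varepsilon_i,\qquad \tau_i=-\Lambda_is_i-s_i^5. \tag{6}$$

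This law is defined for every velocity. Taking maxima over the coordinates governed by (6), put

$$X=\max_i|\dot e_i|/h+\max_i|\varepsilon_i|.$$

Since $|s_i|\le X$, a bound on $X$ bounds the inputs (6).

**Theorem 1 (Free force input).** Let Properties 1–2 hold. Apply (6) to all $N$ coordinates, with $|e_i(0)|<\rho_i(0)h(0)^2$. For every $\sigma$ and every locally bounded $W$, solutions exist, and each maximal solution is defined on $[0,\infty)$. Moreover:

1. $|e_i(t)|<\rho_i(t)h(t)^2$ for all $i$ and $t$.
2. There is a constant $K$, independent of $\sigma$, $W$ and the initial state, such that for $0\le T_1<t$,

$$X(t)\le K\max\left\{1,\ \sup_{t'\in[T_1,t]}\frac{\|W(t')-W(T_1)\|}{h(t')},\ \min\Big\{X(T_1),\frac1{t-T_1}\Big\}\right\}. \tag{7}$$

3. Suppose that $W\equiv0$, or that $h\equiv1$ and (4) holds. Then $\dot e/h$ and $\tau$ are bounded, and for $t\ge1$ the bound is independent of the initial state.

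*Proof:* See Appendix.

For example, if $W\equiv0$ and $h(t)=\exp(-t)$, then $e$ and $\dot e$ decay exponentially with a bounded input. Estimate (7) also covers impacts that amplify the velocity.

**Corollary 1.** In Theorem 1 let $h\equiv1$, and let $\sigma$ have any ADT $\vartheta>0$. Suppose that $W$ is right-continuous and constant between switching instants. Suppose also that $\|\dot\chi(t)\|\le\Gamma(\|\dot\chi(t^-)\|)$ at these instants, for some nondecreasing $\Gamma:[0,\infty)\to[0,\infty)$. Then $\dot e$ and $\tau$ are bounded, and for $t\ge1$ the bound is independent of the initial state.

*Proof:* See Appendix.

### B. Position Control Through the Thrust

We now impose (2). Choose $\Lambda_p>0$, $T_s\in(0,1]$ and any constant $F_0\in\mathbb R^3$, for instance a nominal weight compensation. Define a virtual velocity $v$ and a requested force $F$ by

$$\dot v=-\operatorname{sat}\big(e_p+v+v^{[3]}\big),\quad v(0)=0,\qquad s_p=\dot e_p-v,\qquad F=F_0-\Lambda_ps_p. \tag{8}$$

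The request is sampled at instants $t_k$. Put $r_k=\|F(t_k)\|$ and $b_k=F(t_k)/r_k$, with $b_k=(0,0,1)$ if $r_k=0$. Starting from $t_0=0$ and $\lambda_0=1$, the adaptive law is

$$\mu_k=(1+r_k)^{1/10},\qquad\lambda_{k+1}=\lambda_k+\operatorname{sat}(\mu_k-\lambda_k),\qquad t_{k+1}=t_k+T_s/\lambda_k. \tag{9}$$

Since $\lambda_{k+1}$ lies between $\lambda_k$ and $\mu_k$, all $\lambda_k$ are at least 1. Let $\lambda(t)$ interpolate linearly between the points $(t_k,\lambda_k)$, and set

$$u_1=\lambda^{10}-1,\qquad h=1/\lambda. \tag{10}$$

To aim the thrust, write $\nu=R_z(\psi_d(t_k))^\top b_k$ and define

$$\beta_k=\big(-\arcsin\nu_2,\ \operatorname{atan2}(\nu_1,\nu_3)\big),$$

with $\operatorname{atan2}(0,0)=0$. Then $b(\beta_k,\psi_d(t_k))=b_k$. Put $\beta_{-1}=(\phi(0),\theta(0))$. Let $S(x)=3x^2-2x^3$ on $[0,1]$ and $S(x)=1$ for $x\ge1$. On $[t_k,t_{k+1}]$ the roll and pitch references are

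$$(\phi_d,\theta_d)=\beta_{k-1}+S\!\left(\frac{\lambda_k^2(t-t_k)}{T_s}\right)(\beta_k-\beta_{k-1}). \tag{11}$$

The turn thus takes the fraction $1/\lambda_k$ of the sampling interval. Finally, $\tau_\eta$ is given by (6) with $h$ from (10).

**Theorem 2 (Thrust input).** Let Properties 1–3 hold, and consider (2)–(3) under the controller (6), (8)–(11). Let $(\phi(0),\theta(0))\in[-\pi,\pi]^2$, and let the yaw and joint errors satisfy $|e_i(0)|<\rho_i(0)$. The initial position and all initial velocities are arbitrary.

For every $\sigma$ and every $W$ satisfying (4), solutions exist, and each maximal solution is defined on $[0,\infty)$. Moreover:

1. $u_1\ge0$ and $\inf_k(t_{k+1}-t_k)>0$.
2. Every attitude and joint error satisfies $|e_i(t)|<\rho_i(t)$ for all $t$.
3. The signals $e$, $\dot e$, $\dot\chi$, $\tau$, $v$ and $\lambda$ are UUB.

*Proof:* See Appendix.

**Remark 3 (Arbitrary initial errors).** If a coordinate starts outside its envelope, replace its reference by $\chi_{d,i}+(1-S(t/T_s))e_i(0)$. The modified error starts at zero and equals the true error for $t\ge T_s$. The ultimate bounds need only estimates on windows inside $[T_s,\infty)$, so they do not depend on $e(0)$. Both theorems thus give global UUB, with the envelopes holding from time $T_s$. In particular, Theorem 1 gives the guarantee of [1, Theorem 1] for the variables $\dot e_j+\Phi_je_j$ used there.

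**Remark 4 (Attitude coordinates).** For a physical vehicle in Euler angles, Property 1 fails at $\theta=\pm\pi/2$, and (11) may command such a pitch. This is avoided by writing the attitude as $R_z(\psi_d(t))\exp(\hat q)$, where $q$ is now a rotation vector and $\hat q$ its skew matrix. Choose targets $(\beta_k,0)$ with $\|\beta_k\|\le\pi$, which reach every thrust direction. Interpolate all three components as in (11), starting from $q(0)$ with $\|q(0)\|\le\pi$, and take attitude envelopes $\rho_i\le1$.

Then $\|q\|\le\pi+\sqrt3<2\pi$, where the differential of the exponential map is uniformly invertible. The inertia matrix is therefore uniformly positive definite, the remaining forces are bounded by a multiple of $1+\|\dot\eta\|^2$, and the thrust axis is Lipschitz in $(t,q)$. These are the only plant estimates used in the proof of Theorem 2.

**Algorithm 1: Thrust-actuated controller**

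- *Offline:* choose $\rho_i$, $\Lambda_i$, $\Lambda_p$, $F_0$ and $T_s$. No choice depends on the plant.
- *At each $t_k$:* sample $F$, and compute $\lambda_{k+1}$, $t_{k+1}$ and $\beta_k$.
- *Between samples:* integrate (8), generate the references (11), and apply the thrust (10) and the torques (6).

## IV. Limits of Performance and Analysis

The following obstructions hold for every input, including inputs computed with full knowledge of the plant and of the future.

**Proposition 1.**

1. Under Properties 1–2, if some bounded input yields a solution of (3) on $[0,\infty)$ with bounded velocity, then $W$ satisfies (4) for some $W_0,W_1$.
2. There is a single-regime plant (1) with Properties 1–2, and an open set of initial states, from which no locally integrable input with $\tau_p=u_1b(q)$ yields a solution on $[0,\infty)$.
3. For each $\gamma>0$ there is a single-regime plant (1) with Properties 1–3 such that every solution on $[0,\infty)$ with $\tau_p=u_1b(q)$ satisfies $\limsup_{t\to\infty}\|\dot p\|\ge\sqrt\gamma$.

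Items 2 and 3 hold even if negative thrust is allowed.

*Proof:* See Appendix.

By item 1, Theorem 2 covers every impact signal for which bounded velocity and bounded input are possible at all. By item 2, the hypotheses of [1] alone do not suffice for global UUB once the thrust constraint is enforced. By item 3, the ultimate bound on $(e_p,\dot e_p)$ cannot be prescribed independently of the plant, even for hovering. The plants in items 2 and 3 test the stated hypotheses and are not models of physical vehicles.

As in the theorem of [1], actuator saturation, actuator dynamics and sensor noise are not modeled. The controller may command inverted flight, since an admissible upward disturbance can exceed the weight. The exponents in (6) and (10) were chosen to keep the proof short and can produce large inputs. No experiments or simulations are reported.

## V. Conclusion

Under Properties 1–3, one controller gives UUB tracking for a thrust-actuated aerial manipulator with unknown, arbitrarily switching inertial couplings and impacts of bounded average. It measures only positions and velocities, and it keeps the attitude and joint errors in prescribed envelopes. Upper limits on thrust and torque remain to be treated.

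## VI. Appendix: Proofs

Throughout, $K\ge1$ denotes a constant that may change from line to line. It never depends on $\sigma$, the initial state, time or the sampling index. Differential relations hold almost everywhere.

### A. Behaviour of the Envelope Loop

In this subsection, all vectors contain only the coordinates governed by (6).

**Lemma 1.** Suppose that (5), (6) and $|e_i|<\rho_ih^2$ hold on $[T_1,T_2]$. Let $w(T_1)=0$, and let $\dot e-w$ be absolutely continuous with

$$\frac{d}{dt}(\dot e-w)=G\tau+D.$$

Assume that $G(t)$ is symmetric and that, for constants $B\ge1$ and $c_0\ge0$,

$$I/\overline m\le G\le I/\underline m,\qquad\|w\|\le Bh,\qquad\|D\|\le B^5+c_0\|\dot e\|^2.$$

Then, for $t\in(T_1,T_2]$,

$$X(t)\le K\max\Big\{B,\ \min\Big\{X(T_1),\frac1{t-T_1}\Big\}\Big\}, \tag{12}$$

where $K$ depends only on $N,\underline m,\overline m,c_0,L$ and the $\Lambda_i$.

*Proof:* The variable $\zeta=s-w/h$ is absolutely continuous. Differentiation gives

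$$h\dot\varepsilon_i=\frac{\pi}{2\rho_i}(1+\varepsilon_i^2)(\zeta_i-\varepsilon_i+\delta_i),\qquad\delta_i=\frac{w_i}h-\frac{e_i}{\rho_ih^2}(\dot\rho_ih+2\rho_i\dot h), \tag{13}$$

$$h\dot\zeta=G\tau+D-\dot h(\zeta-\varepsilon)+h\dot\varepsilon. \tag{14}$$

Here $|\delta_i|\le B+3L^2$. Consider

$$V=\max\{\|\zeta\|_6,\ \|\varepsilon\|_\infty/4\}.$$

This is a maximum of finitely many absolutely continuous functions. At almost every time, its derivative equals that of each function attaining the maximum.

Suppose that $V\ge B+3L^2$. Then

$$|\zeta_i|\le V,\quad|\varepsilon_i|\le4V,\quad|\delta_i|\le V,\quad|s_i|\le2V,\quad|\dot e_i|\le6V.$$

**Scenario (i): $V=|\varepsilon_i|/4$.** We have $\operatorname{sgn}(\varepsilon_i)(\zeta_i-\varepsilon_i+\delta_i)\le-2V$. Hence (13) gives $h\dot V\le-4\pi V^3/L$.

**Scenario (ii): $V=\|\zeta\|_6$.** Since $\|s-\zeta\|\le B$, the mean value theorem gives $\|\tau+\zeta^{[5]}\|\le KBV^4$. Also $\|h\dot\varepsilon\|\le KV^3$ and $\|D\|\le KBV^4$. Thus (14) becomes

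$$h\dot\zeta=-G\zeta^{[5]}+\mathcal E,\qquad\|\mathcal E\|\le KBV^4.$$

Since $\|\zeta^{[5]}\|\ge\|\zeta\|_\infty^5\ge V^5/N$, we obtain

$$hV^5\dot V\le-\|\zeta^{[5]}\|\left(\frac{\|\zeta^{[5]}\|}{\overline m}-KBV^4\right)\le-\frac{V^{10}}{2\overline mN^2}$$

whenever also $V\ge2\overline mNKB$.

Because $h\le1$, the two scenarios give constants $K_1,\kappa>0$ such that $\dot V\le-\kappa V^2$ wherever $V>K_1B$. In particular, $V$ cannot cross the level $K_1B$ upwards. If $V(t)>K_1B$, then $V>K_1B$ on all of $[T_1,t]$, and integration yields

$$1/V(t)\ge1/V(T_1)+\kappa(t-T_1).$$

Finally, $V(T_1)\le NX(T_1)$ and $X\le9V+B$. These inequalities give (12). ∎

### B. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* In the variables $(\chi,\dot\chi-W)$, the closed loop is a Carathéodory equation on the relatively open set where $|e_i|<\rho_ih^2$. Local solutions therefore exist. On any compact interval $[T_1,t]$ of existence, apply Lemma 1 with

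$$w=W-W(T_1),\qquad G=M_\sigma^{-1},\qquad D=-G(C_\sigma\dot\chi+g_\sigma+d_\sigma)-\ddot\chi_d.$$

Properties 1–2 give $\|D\|\le K+(2\bar c/\underline m)\|\dot e\|^2$. Taking $B=\max\{K,\sup\|w\|/h\}$ proves (7).

On a bounded time interval, $W$ is bounded and $h$ is bounded away from zero. Estimate (7) with $T_1=0$ then keeps the solution in a compact subset of the domain. Hence it is global, and item 1 holds. For item 3, take $T_1=0$ when $t\le1$ and $T_1=t-1$ when $t\ge1$. ∎

*Corollary 1.* Let $K$ be the constant in (7) and $\bar v=\sup\|\dot\chi_d\|$. Since $\varepsilon$ is continuous, at a switching instant

$$X(t)\le\Gamma_1(X(t^-)),\qquad\Gamma_1(r)=r+\bar v+\Gamma(\sqrt Nr+\bar v).$$

Put $\Gamma_2(r)=K\max\{1,\Gamma_1(r)\}$, which is nondecreasing and at least $r$. By (7), a bound $r$ on $X$ just before a jump gives the bound $\Gamma_2(r)$ until the next jump.

A closed unit interval contains at most $j=\lceil N_0+2/\vartheta\rceil$ switching instants. For $t\ge1$, these divide $[t-1,t]$ into pieces, one of which has length at least $1/(j+1)$. By (7), the left limit of $X$ at the end of that piece is at most $K(j+1)$. Hence $X(t)$ is at most the $j$-th iterate of $\Gamma_2$ at $K(j+1)$. For $t\le1$, it is at most the $(j+1)$-th iterate at $X(0)$. ∎

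### C. Proof of Theorem 2: Behaviour Between Sampling Instants

Constants may now also depend on $W_0$ and $W_1$. Fix $k$ and write $\ell=\lambda_k$. The symbol $O(\ell^j)$ denotes a quantity of norm at most $K\ell^j$.

Let $J=[t_{k-1},t_{k+1}]$ if $k\ge1$, and $J=[0,t_1]$ if $k=0$. The length of $J$ is at most 2. On $J$, (9)–(11) give

$$|\lambda-\ell|\le1,\quad\ell/2\le\lambda\le2\ell,\quad|\dot h|\le2/T_s,\quad\dot\eta_d=O(\ell^2),\quad\ddot\eta_d=O(\ell^4). \tag{15}$$

In particular, (5) holds with $L$ independent of $k$. The reference $\eta_d$ is $C^1$ because $S'(0)=S'(1)=0$.

**1) Bounds on the inner loop.** Let $w=(w_p,w_\eta)$ be $W$ minus its value at the left end of $J$. Then $\|w\|\le W_0+2W_1$.

Apply Lemma 1 to $e_\eta$ and $w_\eta$, with $G$ the $\eta\eta$ block of $M_\sigma^{-1}$. This principal block satisfies the required eigenvalue bounds. The remaining term is

$$D=[M_\sigma^{-1}]_{\eta p}\,u_1b(q)-\big[M_\sigma^{-1}(C_\sigma\dot\chi+g_\sigma+d_\sigma)\big]_\eta-\ddot\eta_d.$$

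Properties 1–3 and (15) give $\|D\|\le K\ell^{10}+(2\bar c/\underline m)\|\dot e_\eta\|^2$. The lemma therefore applies with $B=K\ell^2$ on every initial segment of $J$ on which the solution exists.

On each sampling interval the closed loop is a Carathéodory equation in $(\chi,\dot\chi-W,v)$. Lemma 1 bounds $X$, hence $\dot\eta$ and $\tau_\eta$. Property 3 then bounds the integrand in (3), and $\dot v$ is bounded by construction. The solution thus reaches $t_{k+1}$ inside the envelopes. By induction, it reaches every sampling instant.

From now on let $k\ge1$ and $t\in[t_k,t_{k+1}]$. Since $1/(t-t_{k-1})\le2\ell/T_s$, estimate (12) gives

$$X=O(\ell^2),\qquad\dot\eta=O(\ell^2),\qquad\tau=O(\ell^{10}). \tag{16}$$

The sampling interval has length $T_s/\ell$. By (3), (8) and (16), there is a constant $c_2$ such that

$$\|F(t)-F(t_k)\|\le c_2\ell^9. \tag{17}$$

**2) Net effect of the thrust.** Put $\zeta=s-w_\eta/h$, where $s$ collects the attitude and joint variables of (6). Then $s-\zeta=O(\ell)$ and $\zeta=O(\ell^2)$. By (13), $h\dot\varepsilon=O(\ell^6)$. Equations (3), (8) and (14) yield

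$$\begin{bmatrix}\frac d{dt}(s_p-w_p)\\ h\dot\zeta\end{bmatrix}=M_\sigma^{-1}\tau+O(\ell^6). \tag{18}$$

Define

$$\tau^\circ=\begin{bmatrix}\ell^{10}b_k\\-\zeta^{[5]}\end{bmatrix},\qquad\Upsilon=-\ell^{10}b_k^\top(s_p-w_p)+\frac h6\|\zeta\|_6^6.$$

We have $\ell^{10}\le\|\tau^\circ\|\le K\ell^{10}$ and $\|\zeta\|_6^6=O(\ell^{12})$. The function $\Upsilon$ is absolutely continuous across switches and impacts. By (18),

$$\dot\Upsilon=-\tau^{\circ\top}M_\sigma^{-1}\tau+O(\ell^{16}). \tag{19}$$

After the turn (11), the attitude tracking error is $O(\ell^{-2})$ and $\psi_d(t)-\psi_d(t_k)=O(\ell^{-1})$. Hence $b(q)=b_k+O(\ell^{-1})$. Also $u_1=\ell^{10}+O(\ell^9)$, and the mean value theorem gives $\tau_\eta=-\zeta^{[5]}+O(\ell^9)$. Thus $\tau=\tau^\circ+O(\ell^9)$. Property 1 and (19) now give

$$\dot\Upsilon\le-\ell^{20}/\overline m+K\ell^{19}.$$

During the turn, which lasts $T_s/\ell^2$, (19) gives $\dot\Upsilon\le K\ell^{20}$. Integrating over both phases,

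$$\Upsilon(t_{k+1})-\Upsilon(t_k)\le-T_s\ell^{19}/\overline m+K\ell^{18}.$$

The terms of $\Upsilon$ containing $w_p$ and $\zeta$ are $O(\ell^{12})$. Multiplying by $\Lambda_p/\ell^{10}$ and using (8), we obtain

$$b_k^\top\big(F(t_{k+1})-F(t_k)\big)\le-2c_1\ell^9+K\ell^8,\qquad c_1=\frac{\Lambda_pT_s}{2\overline m}. \tag{20}$$

### D. Proof of Theorem 2: Overall Stability Analysis

**1) Force request and adaptive gain.** Enlarge $c_2$ so that $c_2\ge c_1$, and put $c_3=c_2+c_2^2/c_1$. Choose $\lambda_*\ge3$ such that, for every $\ell\ge\lambda_*$, the right side of (20) is at most $-c_1\ell^9$ and

$$c_1\ell^9\ge2,\qquad1+c_3\ell^9\le(\ell-2)^{10}.$$

Define $Q_k=\max\{1+r_k,(\lambda_k-1)^{10}\}$. We first show that, for $k\ge1$,

$$\lambda_k\ge\lambda_*\quad\Longrightarrow\quad Q_{k+1}\le Q_k-1. \tag{21}$$

Since $F(t_k)=r_kb_k$, (17) and (20) give

$$r_{k+1}^2\le r_k^2-2c_1r_k\ell^9+c_2^2\ell^{18}.$$

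If $r_k\ge c_2^2\ell^9/c_1$, then $r_k\ge2$ and $r_{k+1}^2\le r_k^2-2r_k$, so $r_{k+1}\le r_k-1$. Otherwise (17) gives $r_{k+1}\le c_3\ell^9$. In both cases,

$$1+r_{k+1}\le\max\{r_k,(\ell-2)^{10}\}\le Q_k-1,$$

where we used $(x-1)^{10}\le x^{10}-1$ for $x\ge1$. By (9), $\lambda_{k+1}\le\max\{\mu_k,\lambda_k-1\}=Q_k^{1/10}$. The same inequality gives $(\lambda_{k+1}-1)^{10}\le Q_k-1$. This proves (21).

Now consider

$$H_k=Q_k+(1+c_2\lambda_*^9)\big\lceil\max\{\lambda_*-\lambda_k,0\}\big\rceil.$$

**Case (i): $Q_k\ge(\lambda_*+1)^{10}$ and $\lambda_k\ge\lambda_*$.** Either $\mu_k\ge\lambda_*+1$ or $\lambda_k\ge\lambda_*+2$. In both cases $\lambda_{k+1}\ge\lambda_*$, so (21) gives $H_{k+1}\le H_k-1$.

**Case (ii): $Q_k\ge(\lambda_*+1)^{10}$ and $\lambda_k<\lambda_*$.** Here $\mu_k\ge\lambda_*+1$, so $\lambda_{k+1}=\lambda_k+1$ and the ceiling decreases by one. By (17), $Q_{k+1}\le Q_k+c_2\lambda_*^9$. Again $H_{k+1}\le H_k-1$.

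**Case (iii): $Q_k<(\lambda_*+1)^{10}$.** Both $r_k$ and $\lambda_k$ are bounded by constants. By (9) and (17), $H_{k+1}\le H_*$ for a constant $H_*$.

Consequently,

$$H_{k+1}\le\max\{H_k-1,H_*\}\qquad(k\ge1). \tag{22}$$

Lemma 1 on $[0,t_1]$ bounds all signals on that interval, and hence $H_1$, in terms of the initial data. By (22), $H_k\le\max\{H_1,H_*\}$ for all $k\ge1$, and $H_k\le H_*$ for $k\ge1+H_1$.

Thus $\lambda_k$ is bounded, the sampling intervals are bounded below, and $t_k\to\infty$. This proves global existence and items 1 and 2. Since $t_k\le kT_s$, (16), (17) and (22) also show that $\lambda$, $F$, $s_p$, $\dot e_\eta$, $\dot\eta$ and $\tau$ are UUB.

**2) Position error.** Fix one component $x$ of $e_p$, and write $v,s_p$ for the corresponding scalar components. With $y=x+v+v^3$, (8) reads

$$\dot x=v+s_p,\qquad\dot v=-\operatorname{sat}(y).$$

Suppose that $|s_p|\le B$ for $t\ge T_1$. On an interval of length $\Delta$ where $y\ge1$, we have $\dot v=-1$ and

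$$\dot y\le B+v-1-3v^2\le B-v^2.$$

Since $v$ is affine with slope $-1$, the integral of $v^2$ over this interval is at least $\Delta^3/12$. The case $y\le-1$ is symmetric. In either case, $|y|$ increases by at most

$$B\Delta-\Delta^3/12\le2B^{3/2}.$$

Hence $|y|\le\max\{1,|y(T_1)|\}+2B^{3/2}$ for $t\ge T_1$. Moreover, $y$ reaches $[-1,1]$ within a time determined by $B$ and $|y(T_1)|$. From then on, $|y|\le1+2B^{3/2}$.

Whenever $|y|\le P$ and $|x|\ge P+(B+1)+(B+1)^3$, the identity $v+v^3=y-x$ gives $v\operatorname{sgn}(x)\le-(B+1)$. Then $d|x|/dt\le-1$.

Apply these estimates first with the transient bound on $s_p$, and then with its ultimate bound. They show that $y$ and $x$ are UUB. So are $v$, because $|v|\le|y|+|x|$, and $\dot x=v+s_p$. This proves item 3. ∎

### E. Proof of Proposition 1

For item 1, use (3), with $W_0=2\sup\|\dot\chi\|$ and $W_1$ a bound on the integrand.

For items 2 and 3, take $M=I$ and $d=0$. Let $a(q)$ be the first column of $R_B^W$, so that $a^\top b=0$ and $\|\dot a\|\le\sqrt3\|\dot q\|$. Put $\tilde a=(a,0)\in\mathbb R^N$ and $\omega=a^\top\dot p$.

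For item 2, take $g=0$ and $C=-2\tilde a\dot\chi^\top$. Properties 1–2 hold, and $\ddot p=u_1b+2\|\dot\chi\|^2a$. Therefore

$$\dot\omega\ge2\|\dot\chi\|^2-\sqrt3\|\dot q\|\|\dot p\|\ge\|\dot\chi\|^2\ge\omega^2.$$

No solution with $\omega(0)>0$ extends beyond time $1/\omega(0)$.

For item 3, take $g=-\gamma\tilde a$ and $C=-\tilde a\,[\,0\ \ \dot q^\top\ \ 0\,]$. Properties 1–3 hold, and

$$\dot\omega\ge\gamma+\|\dot q\|^2-\sqrt3\|\dot q\|\|\dot p\|\ge\gamma-\tfrac34\|\dot p\|^2.$$

If $\limsup\|\dot p\|<\sqrt\gamma$, then eventually $\dot\omega\ge\gamma/4$. This contradicts $|\omega|\le\|\dot p\|$. ∎
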